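# Online Set Cover with Happiness Costs and Several Providers: Almost-Polynomial and Square-Root Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online Algorithms, Competitive Analysis, Online Set Cover, Happiness Cost, Low-Degree Testing, Locally Decodable Codes.

**Abstract:** In Online Set Cover with Happiness Costs, a client requests several elements, and a penalty is due unless one purchased subset contains them all. This problem has a polylogarithmic competitive ratio. We study clients who are happy with up to $\ell$ subsets. Let $N$ be the number of elements plus the number of subsets. For every constant $\ell\ge2$, we prove a lower bound of $2^{\Omega((\log N)^{1-1/\ell})}$ on the competitive ratio. For $\ell\ge3$, this exceeds the $2^{\Omega(\sqrt{\log N})}$ bound that follows from recent work on online Min-Rep. When $\ell$ is part of the input, we show that the optimal randomized competitive ratio is $N^{1/2\pm o(1)}$. For every fixed $\varepsilon>0$, a ratio of $N^{1/2-\varepsilon}$ is forced already when $\ell$ and all request sizes are polylogarithmic. The lower bounds need no complexity assumption. They hold for unit costs, a set system known in advance, and randomized algorithms with unlimited computation facing an oblivious adversary. The algorithm attaining the upper bound takes exponential time.

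## 1 INTRODUCTION

The *Online Set Cover* problem (OSC) is a basic model for acquiring resources before demand is known. Elements arrive one by one, and each must be covered by an irrevocably purchased subset. With $n$ elements and $m$ subsets, not knowing the future costs only a factor of $O(\log m\log n)$ (Alon et al., 2009).

(Markarian, 2021) added the satisfaction of clients to this model. In *Online Set Cover with Happiness Costs* (OSC-HC), a client requests a group of elements and must be compensated unless a single subset, or provider, serves the whole group. The competitive ratio remains polylogarithmic. That paper closes by asking about other notions of satisfaction. We consider clients who accept a few providers, but not many.

**Definition 1.** *($\ell$-OSC-HC) A universe of $n$ elements and an indexed collection of $m$ subsets with nonnegative costs are known in advance. Each step brings a request, which is a set of at most $k$ elements together with a happiness cost. No element is requested twice. The algorithm may purchase subsets and must then serve the request by purchased subsets whose union contains it. If it uses more than $\ell$ of them, it pays the happiness cost. The objective is the sum of purchase costs and happiness costs.*

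OSC-HC is the case $\ell=1$. The *size* of a set system is $m+n$, and $N$ denotes a bound on the size. An instance has *unit costs* if all subset costs and happiness costs equal 1. A randomized algorithm is *$\rho$-competitive* if, on every fixed request sequence, its expected cost is at most $\rho$ times the optimal offline cost $Opt$. Running time is unrestricted, so a lower bound measures only the price of uncertainty. Logarithms are in base 2.

For $\ell=1$, happiness is one more covering constraint: either buy a subset containing the request or pay. For $\ell\ge2$, the purchased subsets must also fit together. We show that this can be nearly as expensive as any monotone requirement on $m$ subsets can be.

**Results & Techniques.** We prove the following for all sufficiently large $N$. Both lower bounds hold for unit costs.

- For $2\le\ell\le\log\log N$, every randomized algorithm has competitive ratio $2^{\Omega((\log N)^{1-1/\ell}/\ell^3)}$ (Theorem 1). Hence, for every fixed $\varepsilon>0$, constantly many providers force a ratio of $2^{(\log N)^{1-\varepsilon}}$. The bound holds even if the algorithm may use $\frac14\log N$ subsets per request without penalty while the optimum may use only $\ell$.
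- For every fixed $\varepsilon>0$, there are instances with $k,\ell\le(\log N)^{O(1/\varepsilon)}$ that force a ratio of $N^{1/2-\varepsilon}$ (Theorem 2).
- For every $\ell$ and arbitrary costs, there is an exponential-time randomized $O(\sqrt{m\log m})$-competitive algorithm (Theorem 3). Thus the exponent $1/2$ is optimal.

Both lower bounds build on an idea of (Hoppenworth et al., 2026). The optimum purchases one codeword, and the adversary reveals the encoded message one symbol per round. Each symbol makes most of the algorithm's earlier purchases useless.

In their construction, a single purchase specifies the entire restriction of the codeword to a line, and the resulting ratio is $2^{\Theta(\sqrt{\log N})}$. We encode the restriction again, recursively, spending one provider per level. The algorithm can purchase these inner encodings after seeing the new symbol, so unpredictability alone says nothing about them. We control them with a low-degree test for curves through prescribed points. For Theorem 2, we combine a locally decodable code with an extractor.

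**Outline.** Section 2 reviews related work. Section 3 constructs the instances for small $\ell$, and Section 4 analyzes them. Section 5 proves the square-root lower bound, and Section 6 gives the algorithm. Section 7 discusses what remains open.

## 2 RELATED WORK

(Alon et al., 2009) gave a deterministic $O(\log m\log n)$-competitive algorithm for OSC and a nearly matching deterministic lower bound. For randomized algorithms, (Korman, 2005) proved a conditional lower bound of $\Omega(\log m\log n)$ in polynomial time. (Levin, 2026) proved an unconditional one that is smaller by only doubly logarithmic factors. (Doron-Arad and Naor, 2026) proved a randomized lower bound of $\Omega(\sqrt m)$. By the upper bound above, such OSC instances need exponentially many elements in $\sqrt m/\log m$. Our Theorem 2 counts the elements in the size.

Requests with several elements also appear in (Bhawalkar et al., 2014), where subsets have capacities, and in (Markarian, 2022), where each subset assigned to a request incurs a rating cost. Neither model has a threshold on the number of providers.

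The closest work is (Hoppenworth et al., 2026). They proved an unconditional $2^{\Omega(\sqrt{\log N})}$ lower bound for online Min-Rep, in which each constraint asks for a compatible pair of purchased labels, and deduced the same bound for online Directed Steiner Network. A standard set cover gadget transfers their bound to 2-OSC-HC, so the case $\ell=2$ of Theorem 1 is essentially theirs. They note that their construction cannot give more, and ask whether other codes can. We obtain stronger bounds for constraints on three or more labels. We do not improve their bounds for Min-Rep or Directed Steiner Network.

Our recursion is adapted from probabilistically checkable proofs. Composition is due to (Arora and Safra, 1998), and aggregation along curves to (Arora et al., 1998). Repeated degree reduction with small error was developed in (Dinur et al., 2011; Dinur et al., 2015). Those works establish computational hardness, which does not constrain an online algorithm with unlimited time. Low-degree tests with small agreement go back to (Raz and Safra, 1997; Arora and Sudan, 2003). Our set cover gadget follows (Lund and Yannakakis, 1994), and the use of extractors as codes follows (Ta-Shma and Zuckerman, 2004).

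Apart from textbook tools, the proofs rely on two published results, stated below as Facts 1 and 2.

## 3 ALGEBRAIC FORMULATION & SOLUTION MAPPING

We first define $\ell$ layers of variables and tests that read one variable from each layer. We then turn labels of variables into subsets and tests into requests.

**Parameters.** Fix integers $2\le\ell\le\lambda$ and $L\ge\ell$. The online algorithm will pay a happiness cost only when it uses more than $L$ subsets, which can only help it. Put

$$P=2^\lambda,\qquad J=\ell-2,\qquad \sigma=\lceil\lambda^{1/(\ell-1)}\rceil,\qquad s=2\sigma .$$

For $0\le i\le J$, put

$$h_i=\max\{2\ell,\;2^{\lceil\lambda/\sigma^{i+1}\rceil}\},\qquad e_i=\ell s h_i .$$

For $i\ge1$ we have $h_i^\sigma\ge h_{i-1}$ and $h_i^\sigma\ge(2\ell)^\sigma\ge\ell s$. Together with the definitions, this gives

$$h_0^s\ge P,\qquad h_i^s\ge e_{i-1}\ \ (i\ge1),\qquad e_J=2\ell^2s,\qquad e_i\le P^3. \tag{1}$$

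Let $C_0\ge1$ be the absolute integer constant of Lemma 4 below. Choose a prime $q$ between $P^{9C_0\ell}$ and $2P^{9C_0\ell}$, and let $\mathbb F=\mathbb F_q$. Fix distinct *anchors* $\xi_1,\dots,\xi_P\in\{0,\dots,h_0-1\}^s\subseteq\mathbb F^s$.

**Lifts.** For $1\le i\le J$, define

$$\kappa_i(t)=\big(t^{\min\{h_i^j,\;e_{i-1}\}}\big)_{j=0}^{s-1}.$$

Let $g$ be a univariate polynomial of degree less than $e_{i-1}$. By (1), its exponents have at most $s$ digits in base $h_i$. Using these digits as the exponents of $s$ variables gives a polynomial $f$ with individual degrees less than $h_i$ and $f\circ\kappa_i=g$. We call $f$ the *lift* of $g$.

**Curves.** Let $y_0,\dots,y_j\in\mathbb F^s$. Let $X(t)$ be the polynomial map of degree at most $j$ with $X(i)=y_i$ for $0\le i\le j$, and let $Z(t)=\prod_{i=0}^j(t-i)$. The *curve through $y_0,\dots,y_j$ with parameters $a,v\in\mathbb F^s$* is

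$$\gamma(t)=X(t)+Z(t)(a+tv).$$

It has degree at most $j+2$ and satisfies $\gamma(i)=y_i$. Write $\Theta_j=\mathbb F\setminus\{0,\dots,j\}$. For uniformly random $a,v$, the points $\gamma(t)$ with $t\in\Theta_j$ are uniform and pairwise independent.

**Tests and Variables.** A *test of round $p\in[P]$* is a tuple

$$\omega=(p;\ a_0,v_0,t_0;\ \dots;\ a_J,v_J,t_J),\qquad a_i,v_i\in\mathbb F^s,\quad t_i\in\Theta_i .$$

Let $\Omega$ be the set of all tests. Let $\nu_i$ be the prefix of $\omega$ ending with $a_i,v_i$, so that $\nu_i$ does not include $t_i$. It determines a curve $\gamma_i$ with parameters $a_i,v_i$ and degree at most $\ell$:

- $\gamma_0$ is the curve through $\xi_p$.
- For $i\ge1$, $\gamma_i$ is the curve through $\kappa_i(0),\dots,\kappa_i(i-1),\kappa_i(t_{i-1})$.

The test reads the $\ell$ variables named

$$x_0=\gamma_0(t_0),\qquad x_i=(\nu_{i-1},\gamma_i(t_i))\ \ (1\le i\le J),\qquad x_{J+1}=\nu_J .$$

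Layer $V_i$ is the set of all possible names $x_i$. The layer $V_0=\mathbb F^s$ is shared by all rounds. For a uniform test, each $x_i$ is uniform in $V_i$. Moreover, $x_0$ is uniform in $V_0$ within each round.

The labels of a variable in $V_0,\dots,V_J$ are the elements of $\mathbb F$. The labels of a variable in $V_{J+1}$ are the univariate polynomials of degree less than $e_J$.

Given a test and values $c,b_0,\dots,b_J\in\mathbb F$, call a univariate polynomial $g$ *$i$-consistent* if

$$g(0)=c,\qquad g(j+1)=b_j\ \ (0\le j<i),\qquad g(t_i)=b_i .$$

The test *accepts $c$ with labels $(b_0,\dots,b_J,g)$* if $g$ is $J$-consistent. By the choice of the points on $\gamma_i$, for every $i\ge1$ and every $s$-variate polynomial $f$,

$$f\circ\gamma_i\text{ is $i$-consistent}\iff f\circ\kappa_i\text{ is $(i-1)$-consistent and }f(\gamma_i(t_i))=b_i. \tag{2}$$

**Lemma 1.** *For all $c_1,\dots,c_P\in\mathbb F$, there is an assignment of one label to each variable under which, for every $p$, all tests of round $p$ accept $c_p$.*

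*Proof.* Interpolate a polynomial $f_0$ with individual degrees less than $h_0$ and $f_0(\xi_p)=c_p$ for all $p$. Along a test, let $g_i=f_i\circ\gamma_i$, which has degree less than $e_i$. For $i<J$, let $f_{i+1}$ be the lift of $g_i$. Both $g_i$ and $f_{i+1}$ depend on the test only through $\nu_i$.

We can therefore give $y\in V_0$ the label $f_0(y)$, give $(\nu_{i-1},y)\in V_i$ the label $f_i(y)$, and give $\nu_J$ the label $g_J$. Then $g_0$ is 0-consistent. By (2) and induction, $g_J$ is $J$-consistent. □

**Balancing the Layers.** Let $M=\max_i|V_i|$, so $M\le|\Omega|$. Let $W_i$ be the least power of two with $W_i|V_i|\ge M$, and let $W=\max_iW_i\le2M$. Make $W_i$ copies of each variable in $V_i$. Every layer now has between $M$ and $2M$ copies.

For $u\in\{0,\dots,W-1\}$, the pair $(\omega,u)$ reads copy number $u\bmod W_i$ of $x_i$, which we denote by $x_i^u$. The uniformity statements above remain true for copies when $u$ is uniform.

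**Subsets and Requests.** Fix a family $\mathcal T$ of subsets of $\{0,\dots,J\}\times\mathbb F$ with the following property. For all disjoint $Y,Y'$ with $|Y|+|Y'|\le L$, some $T\in\mathcal T$ contains $Y$ and avoids $Y'$. There are at most $(2\ell q)^L$ such pairs, and a random set works for a given pair with probability at least $2^{-L}$. Hence such a family exists with $|\mathcal T|\le\lceil2^LL\ln(2\ell q)\rceil$.

The elements are all tuples $(\omega,u,c,T)$ with $c\in\mathbb F$ and $T\in\mathcal T$. The *request $(\omega,u,c)$* consists of the elements with these first three coordinates.

There is one subset $S(x,b)$ for each copy $x$ and each of its labels $b$. For a given test, write $\pi_i(g)=g(i+1)$ for $i<J$ and $\pi_J(g)=g(t_J)$. The element $(\omega,u,c,T)$ belongs to exactly the following subsets:

- $S(x_i^u,b)$, whenever $i\le J$ and $(i,b)\notin T$.
- $S(x_{J+1}^u,g)$, whenever $g(0)=c$ and $(i,\pi_i(g))\in T$ for all $i\le J$.

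All costs are 1.

**Lemma 2.** *A collection of at most $L$ subsets covers the request $(\omega,u,c)$ if and only if it includes $S(x_0^u,b_0),\dots,S(x_J^u,b_J),S(x_{J+1}^u,g)$ for some labels with which $\omega$ accepts $c$.*

*Proof.* Accepting labels satisfy $g(0)=c$ and $b_i=\pi_i(g)$. For each $T$, either some $(i,b_i)$ lies outside $T$ or all of them lie inside. In both cases the element is covered.

Conversely, suppose the collection includes no accepting labels. Let $Y$ consist of the pairs $(i,b)$, $i\le J$, for which it includes $S(x_i^u,b)$. For each included $S(x_{J+1}^u,g)$ with $g(0)=c$, some pair $(i,\pi_i(g))$ lies outside $Y$. Put one such pair into $Y'$. Then $|Y|+|Y'|\le L$. A set $T\in\mathcal T$ containing $Y$ and avoiding $Y'$ gives an uncovered element. □

**Size.** We have $|\Omega|\le Pq^{(2s+1)\ell}$, $m\le2\ell Mq^{e_J}$ and $n=|\Omega|Wq|\mathcal T|$. Since $\log q=O(\ell\lambda)$ and $s\le4\lambda^{1/(\ell-1)}$,

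$$\log(m+n)\le2L+O\big(\ell^3\lambda^{\ell/(\ell-1)}\big), \tag{3}$$

where the implied constant is absolute.

## 4 COMPETITIVE ANALYSIS

An algorithm may purchase many labels for a variable, so we work with lists of labels. An *$r$-table* $\Lambda$ assigns to each $y\in\mathbb F^s$ a set $\Lambda(y)\subseteq\mathbb F$ of size at most $r$. The *agreement* of a polynomial $f$ with $\Lambda$ is the fraction of points $y$ with $f(y)\in\Lambda(y)$. Let $\mathcal L^D_\theta(\Lambda)$ be the set of polynomials of total degree at most $D$ with agreement at least $\theta$.

Lemmas 3 and 4 hold for any number of variables and any prime $q$ satisfying their hypotheses. The first is the usual Johnson bound.

**Lemma 3.** *Let $r,D\ge1$ and $0<\theta\le1$. If $q\ge5rD/\theta^2$, then $|\mathcal L^D_\theta(\Lambda)|\le2r/\theta$ for every $r$-table $\Lambda$.*

*Proof.* Otherwise, take $w=\lfloor2r/\theta\rfloor+1\le3r/\theta$ of these polynomials. Consider their sets $\{(y,f(y)):f(y)\in\Lambda(y)\}$. Each has size at least $\theta q^s$, and their union has size at most $rq^s$. By the Schwartz–Zippel lemma, any two share at most $Dq^{s-1}$ pairs. Inclusion–exclusion gives

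$$r\ \ge\ w\theta-\frac{w^2D}{2q}\ >\ 2r-\frac9{10}r,$$

a contradiction. □

We use the line-point test in the following form.

**Fact 1.** *(Harsha et al., 2024, Theorem 1.5) There is an absolute constant $\tau_0>0$ such that the following holds for every finite field $\mathbb F_q$, any number of variables, and $\varepsilon>\varepsilon_0>(D/q)^{\tau_0}$. Let $\varphi$ be an $\mathbb F_q$-valued function, and assign to each line a univariate polynomial of degree at most $D$. Suppose that $\varphi$ agrees with the assigned polynomial at a random point of a random line with probability at least $\varepsilon$. Then $\varphi$ agrees with some polynomial of total degree at most $D$ on at least an $\varepsilon-\varepsilon_0$ fraction of all points.*

Our tests use curves through prescribed points. The next proof treats these curves as lines in a space with one more dimension.

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Let $D\ge j+2$, $r\ge1$, $0<\eta\le1/2$ and $q\ge(Dr/\eta)^{C_0}$. Let $\Lambda$ be an $r$-table. Then $|\mathcal L^D_\eta(\Lambda)|\le2r/\eta$. Moreover, let $\gamma$ be the curve through fixed points $y_0,\dots,y_j$ with uniformly random parameters. With probability at least $1-\eta$, the following holds:*

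*(∗) Every univariate $g$ of degree at most $D$ with $g(t)\in\Lambda(\gamma(t))$ for at least a $2\eta$ fraction of $t\in\Theta_j$ equals $f\circ\gamma$ for some $f\in\mathcal L^D_\eta(\Lambda)$.*

*Proof.* Put $\theta=\eta^2/(24r)$. Each lower bound on $q$ used below is a fixed polynomial in $Dr/\eta\ge4$, so all of them hold when $C_0$ is large. In particular, $|\Theta_j|\ge q/2$, and the size bound follows from Lemma 3.

Define an $r$-table on $\mathbb F\times\mathbb F^s$ by

$$\widetilde\Lambda(t,z)=\begin{cases}\Lambda(X(t)+Z(t)z),&t\in\Theta_j,\\ \emptyset,&t\notin\Theta_j.\end{cases}$$

Let $\mathcal M=\mathcal L^D_\theta(\widetilde\Lambda)$ and $\mathcal L'=\mathcal L^D_{\theta/2}(\Lambda)$. By Lemma 3, $|\mathcal M|\le2r/\theta$ and $|\mathcal L'|\le4r/\theta$.

*Step i: each $Q\in\mathcal M$ equals $f(X(t)+Z(t)z)$ for some $f\in\mathcal L'$.*

For at least $\theta q/2$ values of $t$, the polynomial $Q(t,\cdot)$ has agreement at least $\theta/2$ with $\widetilde\Lambda(t,\cdot)$. Each such $t$ lies in $\Theta_j$, and

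$$f_t(y)=Q\big(t,(y-X(t))/Z(t)\big)$$

belongs to $\mathcal L'$. So a single $f\in\mathcal L'$ equals $f_t$ for at least $\theta^2q/(8r)>D^2$ values of $t$. At each of them, $Q(t,z)-f(X(t)+Z(t)z)$ is the zero polynomial in $z$. This difference has degree at most $(j+1)D\le D^2$ in $t$, so it vanishes identically.

*Step ii: on most lines, the values not supplied by $\mathcal M$ are of little use.*

Let $\Lambda'(t,z)=\widetilde\Lambda(t,z)\setminus\{Q(t,z):Q\in\mathcal M\}$. Every polynomial of degree at most $D$ has agreement less than $\theta$ with $\Lambda'$.

For $i\in[r]$, let $\varphi_i(t,z)$ be the $i$-th member of $\Lambda'(t,z)$ in a fixed order, or $t^{D+1}$ if there is no such member. A polynomial of degree at most $D$ agrees with $\varphi_i$ on a fraction of points less than $\theta+(D+1)/q\le2\theta$. Apply Fact 1 with $\varepsilon=3\theta$ and $\varepsilon_0=\theta$. It shows that the best agreement of $\varphi_i$ with a polynomial of degree at most $D$ on a random line has expectation less than $3\theta$.

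For a line, let $\alpha$ be the largest fraction of its points at which one univariate polynomial of degree at most $D$ takes a value in $\Lambda'$. Summing over $i$ gives $\mathbb E[\alpha]\le3r\theta$ for a uniform line.

The lines $\{(t,a+tv):t\in\mathbb F\}$ are distinct for distinct $(a,v)$ and make up at least half of all lines. Hence $\mathbb E_{a,v}[\alpha]\le6r\theta$. By Markov's inequality, $\alpha<\eta/2$ except with probability $12r\theta/\eta=\eta/2$.

*Step iii: decoding.*

Suppose that $\alpha<\eta/2$, and let $g$ satisfy the hypothesis of (∗). Then $g(t)\in\widetilde\Lambda(t,a+tv)$ for at least $\eta q$ values of $t$. For at least $\eta q/2$ of them, $g(t)=Q(t,a+tv)$ for some $Q\in\mathcal M$.

A single $Q$ accounts for at least $\eta\theta q/(4r)>D$ of these values. Thus $g(t)=Q(t,a+tv)$ identically. By Step i, $g=f\circ\gamma$ for some $f\in\mathcal L'$.

It remains to exclude $f\in\mathcal L'\setminus\mathcal L^D_\eta(\Lambda)$. Fix such an $f$. By pairwise independence and Chebyshev's inequality, the probability that $f(\gamma(t))\in\Lambda(\gamma(t))$ for at least a $2\eta$ fraction of $t\in\Theta_j$ is at most $2/(\eta q)$. The union bound over $\mathcal L'$ gives $8r/(\theta\eta q)\le\eta/2$. Together with Step ii, the total failure probability is at most $\eta$. □

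We return to the construction of Section 3. The next lemma says that the lists on the shared layer already determine a small set of values that can be accepted often. The other lists may be chosen after $c$ is known.

**Lemma 5.** *Fix a round $p$ and a list of at most $P$ labels for each variable in $V_0$. There is a set $\Gamma\subseteq\mathbb F$ of size at most $q/4$ with the following property. For every $c\notin\Gamma$ and all lists of at most $P$ labels on the other variables, at most a quarter of the tests of round $p$ accept $c$ with labels from the lists.*

*Proof.* Put $R_J=P$. For $i=J,\dots,0$, put

$$D_i=e_ie_{i+1}\cdots e_J,\qquad \eta_i=\frac1{100\ell R_i},\qquad R_{i-1}=\frac{2P}{\eta_i}=200\ell PR_i .$$

Then $\ell\le D_i\le P^{3\ell}$ and $R_{i-1}\le(200\ell P)^\ell\le P^{6\ell}$. By the choice of $q$, Lemma 4 applies with $(j,D,r,\eta)=(i,D_i,P,\eta_i)$.

Let $\Lambda_0$ be the table of lists on $V_0$, and define

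$$\Gamma=\{f(\xi_p):f\in\mathcal L^{D_0}_{\eta_0}(\Lambda_0)\}.$$

Then $|\Gamma|\le R_{-1}\le q/4$.

Fix $c\notin\Gamma$ and the other lists, and draw a uniform test of round $p$. For $1\le i\le J$, let $\Lambda_i(y)$ be the list of the variable $(\nu_{i-1},y)$. Let $G_J$ be the list of the variable $\nu_J$. For $1\le i\le J$, define

$$G_{i-1}=\{f\circ\kappa_i:f\in\mathcal L^{D_i}_{\eta_i}(\Lambda_i)\}.$$

For each $i$, the set $G_i$ depends only on $\nu_i$. It contains at most $R_i$ polynomials, each of degree at most $D_i$.

We define two bad events at each level $0\le i\le J$.

- Property (∗) fails for $\gamma_i$ and $\Lambda_i$. The table and the prescribed points are determined before $a_i,v_i$ are drawn. This event therefore has probability at most $\eta_i$.
- Some $g\in G_i$ satisfies $g(t)\in\Lambda_i(\gamma_i(t))$ for less than a $2\eta_i$ fraction of $t\in\Theta_i$, but does so for $t=t_i$. Given $\nu_i$, the objects $G_i,\Lambda_i,\gamma_i$ are fixed and $t_i$ is uniform. This event therefore has probability at most $2\eta_iR_i$.

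The total probability of all bad events is at most $3/100$.

Suppose that none occurs and that the test accepts $c$ with listed labels $(b_0,\dots,b_J,g)$. Then $G_J$ contains a $J$-consistent polynomial.

Whenever $g_i\in G_i$ is $i$-consistent, we have $g_i(t_i)=b_i\in\Lambda_i(\gamma_i(t_i))$. Since neither bad event occurs at level $i$, it follows that $g_i=f\circ\gamma_i$ for some $f\in\mathcal L^{D_i}_{\eta_i}(\Lambda_i)$. If $i\ge1$, then (2) shows that $f\circ\kappa_i\in G_{i-1}$ is $(i-1)$-consistent.

Descending to $i=0$, we obtain $c=g_0(0)=f(\xi_p)\in\Gamma$, a contradiction. □

**The Adversary.** Draw $c_1,\dots,c_P\in\mathbb F$ independently and uniformly. In round $p$, present all requests $(\omega,u,c_p)$ with $\omega$ a test of round $p$, in a fixed order. The sequence does not depend on the algorithm, and no element is repeated. By Lemmas 1 and 2, purchasing one label for each copy serves every request with $\ell$ subsets. Hence

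$$Opt\le2\ell M. \tag{4}$$

**Lemma 6.** *Every deterministic online algorithm has expected cost at least $PM/4$ against this adversary.*

*Proof.* Let $Alg$ be its total cost. Call a copy *overloaded* if more than $P$ of its labels are purchased by the end.

For round $p$, the list of a copy in layer 0 consists of its labels purchased *before* round $p$. The list of any other copy consists of all its labels ever purchased. Replace every list longer than $P$ by the empty list. Call a request $(\omega,u,c_p)$ *explained* if $\omega$ accepts $c_p$ with labels from the lists of the copies it reads.

Fix $p$ and $u$. The lists in layer 0 depend only on $c_1,\dots,c_{p-1}$, so they are independent of $c_p$. By Lemma 5, a uniformly random presented request is explained with probability at most $1/4+1/4$, where the probability also includes the adversary's choices.

Call a pair $(p,x)$, with $x$ a copy in layer 0, *charged* if in round $p$ the algorithm purchases a label of $x$ or pays the happiness cost of a request reading $x$.

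Consider an unexplained request that reads no overloaded copy. If its happiness cost is paid, then $(p,x_0^u)$ is charged. Otherwise, by Lemma 2, the algorithm owns accepting labels when serving it. The label in layer 0 cannot have been purchased before round $p$, since the request would then be explained. So $(p,x_0^u)$ is charged in this case too.

At most $Alg/P$ copies are overloaded, and a uniform request reads any given copy with probability at most $1/M$. At most $Alg$ pairs are charged, and $(p,x_0^u)$ is uniform over at least $PM$ pairs. Therefore

$$\frac12\le\Pr[\text{unexplained}]\le\frac{2\,\mathbb E[Alg]}{PM}.\qquad\square$$

Averaging over the random choices of an algorithm, Lemma 6 and (4) give a randomized lower bound of $2^\lambda/(8\ell)$.

Given $N$ and $2\le\ell\le\log\log N$, take

$$L=\lfloor\tfrac14\log N\rfloor,\qquad \lambda=\big\lfloor\delta\,(\ell^{-3}\log N)^{1-1/\ell}\big\rfloor$$

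for a small absolute constant $\delta>0$. By (3), the size is at most $N$. For large $N$, we have $L,\lambda\ge\ell$ and $2^\lambda/(8\ell)\ge2^{\lambda/2}$. This proves our first theorem.

**Theorem 1.** *There is an absolute constant $\delta_0>0$ such that, for all sufficiently large $N$ and all $2\le\ell\le\log\log N$, there is a set system of size at most $N$ on which every randomized algorithm for unit-cost $\ell$-OSC-HC has competitive ratio at least*

$$2^{\,\delta_0(\log N)^{1-1/\ell}/\ell^3}.$$

*This holds even if the online algorithm pays a happiness cost only when it uses more than $\frac14\log N$ subsets.*

For $\ell=3$, the bound is $2^{\Omega((\log N)^{2/3})}$. For $\ell=\lfloor\log\log N\rfloor$, it is $N^{\Omega(1/(\log\log N)^3)}$.

## 5 POLYLOGARITHMICALLY MANY PROVIDERS

With more providers, a request can read an entire decoding set of a code. We use this to construct instances with $P$ rounds and size only slightly larger than $P^2$. The parameters of Sections 3 and 4 are no longer in force.

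**Definition 2.** *A $(P,K,\tau,M)$-code is a linear map $E:\mathbb F_2^P\to\mathbb F_2^K$ together with, for each $p\in[P]$, a family $\mathcal I_p$ of $M$ disjoint $\tau$-element subsets of $[K]$ such that*

$$\bigoplus_{y\in I}E(x)_y=x_p\qquad\text{for all }x\text{ and all }I\in\mathcal I_p.$$

For $M=\Omega(K)$, this is the usual normal form of a binary linear $\tau$-query locally decodable code (Katz and Trevisan, 2000). We apply $E$ bit by bit to messages whose symbols are $B$-bit strings.

A map $G:\{0,1\}^B\times[\Delta]\to\Sigma$ is *$R$-sparse* if, for every $A\subseteq\Sigma$ with $|A|\le P$, at most $R$ strings $b$ satisfy $G(b,i)\in A$ for all $i\in[\Delta]$.

Consider a unit-cost set system with a subset $S(y,i,z)$ for each $(y,i,z)\in[K]\times[\Delta]\times\Sigma$, and with $m_0$ further *auxiliary* subsets. For $I\in\mathcal I_p$ and $c\in\{0,1\}^B$, a *certificate for $(I,c)$* is a collection

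$$\{S(y,i,G(b_y,i)):y\in I,\ i\in[\Delta]\},\qquad\text{where }\bigoplus_{y\in I}b_y=c.$$

The system *realizes $(E,G)$ with $\ell$ providers* if it has requests $(p,I,c)$, disjoint for different pairs $(p,I)$, with two properties:

- Every certificate for $(I,c)$ can be completed by auxiliary subsets to a cover of the request with at most $\ell$ subsets.
- Every cover of the request with at most $\ell$ subsets includes a certificate for $(I,c)$.

**Lemma 7.** *Suppose that $G$ is $R$-sparse and $2R^\tau\le2^B$. On a system realizing $(E,G)$ with $\ell$ providers, every randomized algorithm for $\ell$-OSC-HC has competitive ratio at least*

$$\frac{PM}{4(K\Delta+m_0)}.$$

*Proof.* Draw $c_1,\dots,c_P\in\{0,1\}^B$ independently and uniformly. In round $p$, present $(p,I,c_p)$ for all $I\in\mathcal I_p$. Let $(b_y)$ be the encoding of $(c_p)$. The subsets $S(y,i,G(b_y,i))$ and the auxiliary subsets serve all requests without happiness costs. Thus $Opt\le K\Delta+m_0$.

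Fix a deterministic algorithm, with cost $Alg$. Call a position $y$ *overloaded* if more than $P$ subsets $S(y,\cdot,\cdot)$ are ever purchased. Let $A_y^p$ be the set of $z$ for which some $S(y,i,z)$ is purchased before round $p$. Replace it by the empty set if it has more than $P$ members.

Call $(p,I,c_p)$ *explained* if there are strings $b'_y$, $y\in I$, with $\bigoplus_{y\in I}b'_y=c_p$ and $G(b'_y,i)\in A_y^p$ for all $y\in I$ and all $i$. At most $R^\tau$ values of $c_p$ have this property, and they are determined before round $p$. So each request is explained with probability at most $1/2$.

For an unexplained request, at least one of the following occurs:

- $I$ contains an overloaded position.
- Its happiness cost is paid.
- A subset at a position in $I$ is purchased during round $p$.

The members of $\mathcal I_p$ are disjoint. The first case therefore accounts for at most $Alg/P$ requests per round. The other two together account for at most $Alg$ requests over all rounds. Hence $PM/2\le2\,\mathbb E[Alg]$. Averaging extends the bound to randomized algorithms. □

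**The Code.** Let $s,h\ge2$, let $P=h^s$, and let $q$ be the power of two with $sh<q\le2sh$. Identify $[P]$ with $H^s$ for an $h$-element set $H\subseteq\mathbb F_q$. For $x\in\mathbb F_2^P$, let $f_x$ be its interpolating polynomial over $\mathbb F_q$ with individual degrees less than $h$. Fix an $\mathbb F_2$-linear map $\psi:\mathbb F_q\to\mathbb F_2$ with $\psi(1)=1$, and define

$$E(x)_y=\psi(f_x(y)),\qquad y\in\mathbb F_q^s.$$

The total degree of $f_x$ is at most $q-2$, so its values on any line sum to zero. Thus $x_p$ is the sum of $E(x)_y$ over the other points $y$ of any line through $p$. There are at least $q^{s-1}$ such lines, and they meet only at $p$. We obtain a $(P,K,\tau,M)$-code with

$$K=q^s\le(2s)^sP,\qquad \tau=q-1,\qquad M=K/q .$$

**The Sparse Map.** We use the following case of the explicit extractors of (Guruswami et al., 2009).

**Fact 2.** *For $1\le w\le B/2$, there is a polynomial-time computable map $G:\{0,1\}^B\times[\Delta]\to\{0,1\}^w$ with $\Delta=B^{O(1)}$ and the following property. If $b$ has min-entropy at least $2w$, and $i$ is uniform and independent of $b$, then $G(b,i)$ is within statistical distance $1/4$ of uniform.*

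Take $w=\lceil\log P\rceil+1$, $R=2^{2w}$ and $B=2w\tau+1$. Then $2P\le|\Sigma|\le4P$ and $2R^\tau=2^B$.

The map $G$ is $R$-sparse. Otherwise, a uniform distribution on more than $R$ strings would always be mapped into a set containing at most half of $\Sigma$, contradicting Fact 2.

**The Realization.** Consider the condition

$$\bigoplus_{y\in I}b_y=c\qquad\text{and}\qquad G(b_y,i)=z_{y,i}\quad\text{for all }y\in I,\ i\in[\Delta].$$

It is checked by a Boolean circuit of size $(sh)^{O(1)}$. After ordering each $I$, the same circuit serves for all $I$. Introducing one variable per gate gives a CNF formula $\Phi$ of size $(sh)^{O(1)}$. An input extends to a satisfying assignment of $\Phi$ exactly when the condition holds.

Call all variables of $\Phi$ other than the bits of the $z_{y,i}$ *auxiliary*. These include the bits of $c$. Create two auxiliary subsets for each auxiliary variable, one for each truth value. They are shared by all requests.

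For a pair $(p,I)$, the *slots* are the auxiliary variables and the pairs $(y,i)\in I\times[\Delta]$. The subset $S(y,i,z)$ assigns the value $z$ to slot $(y,i)$. Let $\ell$ be the number of slots. Create the following elements separately for each $(p,I)$:

- One for each slot, contained in all subsets assigning a value to that slot.
- One for each clause of $\Phi$, contained in all subsets whose assignment to a slot makes a literal of the clause true.
- One for each bit of $c$ and each truth value, contained only in the corresponding auxiliary subset.

The request $(p,I,c)$ consists of all elements of the first two kinds and the $B$ elements of the third kind that spell $c$.

A cover with at most $\ell$ subsets must assign exactly one value to each slot. Such an assignment covers the request exactly when it satisfies $\Phi$ with the prescribed value of $c$. Hence the system realizes $(E,G)$.

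The quantities $k,\ell,\Delta,m_0$ and the number of elements per pair $(p,I)$ are all $(sh)^{O(1)}$. Counting subsets and elements, and applying Lemma 7, gives

$$m+n\le P^2(2s)^s(sh)^{O(1)},\qquad \text{competitive ratio}\ \ge\ P/(sh)^{O(1)}.$$

Given $0<\varepsilon<1/2$, let $a=\lceil1/\varepsilon\rceil$ and $h=s^a$, so that $P=s^{as}$. For large $s$, the size is at most $P^{2+2/a}$ and the ratio is at least $P^{1-1/a}$.

Choose the largest $s$ with $P^{2+2/a}\le N$. Then $P^{2+2/a}=N^{1-o(1)}$ and $s\le\log N$. Since

$$\frac{1-1/a}{2+2/a}=\frac12-\frac1{a+1}>\frac12-\varepsilon,$$

we obtain the second theorem.

**Theorem 2.** *For every $0<\varepsilon<1/2$ and all sufficiently large $N$, there are $k,\ell\le(\log N)^{O(1/\varepsilon)}$ and a set system of size at most $N$ on which every randomized algorithm for unit-cost $\ell$-OSC-HC, with requests of size at most $k$, has competitive ratio at least $N^{1/2-\varepsilon}$.*

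Lemma 7 also shows what an upper bound close to Theorem 1 would imply.

**Proposition 1.** *Fix $\ell\ge2$. If $\ell$-OSC-HC has an $N^{o(1)}$-competitive randomized algorithm, then every family of $(P,K,\ell,\Omega(K))$-codes with $P\to\infty$ has $K=P^{\omega(1)}$.*

*Proof.* Let $B=\ell\lceil\log P\rceil+1$, $\Delta=1$ and $G(b,1)=b$. This map is $P$-sparse, and $2P^\ell\le2^B$.

We realize $(E,G)$ without auxiliary subsets. For each $(p,I)$, create the $\ell$ slot elements as above. For each $j\in[B]$ and $\beta\in\{0,1\}^I$, also create an element contained in those $S(y,1,b)$ with $y\in I$ and $b_j\ne\beta_y$. The request $(p,I,c)$ consists of the slot elements and the elements $(j,\beta)$ for which the parity of $\beta$ differs from $c_j$.

Its covers with at most $\ell$ subsets are exactly the certificates. The size is $KP^{O(\ell)}$, and Lemma 7 gives a ratio of $\Omega(P)$. If $K=P^{O(1)}$ along an infinite subfamily, this ratio is $N^{\Omega(1)}$. □

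## 6 ONLINE ALGORITHM

The algorithm follows a random surviving candidate solution. This is a standard device, familiar from uniform task systems (Borodin et al., 1992). We include it to show that the exponent in Theorem 2 is optimal.

For a collection $\mathcal H$ of subsets, let $\phi_j(\mathcal H)$ be the least happiness cost with which $\mathcal H$ serves request $j$. Set it to $\infty$ if $\mathcal H$ does not cover the request. We use only that $\phi_j$ is nonnegative and does not increase when subsets are added. Let $Opt_t$ be the optimum for the first $t$ requests, and put $u=\lceil\sqrt{m/\ln(m+1)}\,\rceil$.

**Algorithm 1: Online Algorithm for $\ell$-OSC-HC.**

Purchase all subsets of cost zero. They serve the requests for free while $Opt_t=0$. In every later step $t$, do the following.

1. Let $\beta$ be the least integer power of two with $\beta\ge Opt_t$.
2. If this value of $\beta$ is new, start a new stage. Purchase the collection $\mathcal H_0$ of all subsets of cost at most $\beta/u$. Order all collections of at most $u$ subsets, called *candidates*, uniformly at random.
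3. Call a candidate $\mathcal H$ *alive* if
$$\mathrm{cost}(\mathcal H)+\sum_{j\le t}\phi_j(\mathcal H\cup\mathcal H_0)\le\beta .$$
4. Purchase the first alive candidate $\mathcal H$, and serve the request as cheaply as possible from $\mathcal H\cup\mathcal H_0$.

**Feasibility.** An optimal solution for the first $t$ requests has at most $u$ subsets outside $\mathcal H_0$. These form an alive candidate.

**Lemma 8.** *The expected cost of a stage is at most $\beta\,(m/u+1+u\ln(m+1))$.*

*Proof.* The collection $\mathcal H_0$ costs at most $m\beta/u$. A candidate is alive in the last step in which it is used. Its purchase and all happiness costs paid while using it therefore total at most $\beta$.

Within a stage, the set of alive candidates only shrinks and does not depend on the random order. Rank the candidates by how long they stay alive, longest first, breaking ties in a fixed way. The candidate of rank $i$ can be used only if it precedes all candidates of smaller rank in the random order. This has probability $1/i$.

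There are at most $(m+1)^u$ candidates, so the expected number used is at most $1+u\ln(m+1)$. □

The values of $\beta$ over all stages sum to at most $4\,Opt$. Together with Theorem 2, this gives the last theorem.

**Theorem 3.** *For every $\ell$ and arbitrary nonnegative costs, Algorithm 1 is an exponential-time randomized $O(\sqrt{m\log m})$-competitive algorithm for $\ell$-OSC-HC. Consequently, when $\ell$ is part of the input and running time is unrestricted, the optimal randomized competitive ratio on set systems of size at most $N$ is $N^{1/2\pm o(1)}$.*

## 7 CONCLUDING THOUGHTS

The polylogarithmic guarantee for happiness costs is specific to clients who want a single provider. Constantly many providers force an almost polynomial ratio. Polylogarithmically many force a ratio arbitrarily close, in the exponent, to what Algorithm 1 achieves for every monotone notion of happiness.

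We have not determined the optimal ratio for any constant $\ell\ge2$. In particular, we do not know whether it is polynomial. By Proposition 1, an $N^{o(1)}$ upper bound for some $\ell\ge3$ would give a superpolynomial length lower bound for binary linear $\ell$-query locally decodable codes. To our knowledge, no such bound is known.

Two further questions may be more accessible. The first is whether the $2^{\Omega(\sqrt{\log N})}$ bound for two providers can be improved. The second is whether $O(\log\log N)$ providers force a polynomial ratio. Theorem 1 misses this by a factor of $O((\log\log N)^3)$ in the exponent.
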